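\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,geometry,graphicx,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{informal}{Theorem (Informal)}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\ve}{\bm{e}}
\newcommand{\va}{\bm{a}}
\newcommand{\mG}{\bm{G}}

\title{A Short Proof of the Memorization Bound for\\ Deep Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep threshold network can fit arbitrary labels with far fewer neurons than samples. \citet{rajput} proved that for $n$ points in $\bR^d$ with separation $\delta$, it is enough to have $\widetilde{\cO}(\frac1\delta+\sqrt n)$ neurons and $\widetilde{\cO}(\frac d\delta+n)$ weights. We give a short, self-contained proof of their theorem. We project the data onto a plane that is cut into randomly colored sectors, and observe that the color of a point is an affine function of $\cO(1/\delta)$ threshold neurons. A logarithmic number of colors identifies each sample, and a known lookup technique then returns its label. The proof covers both of the original separation assumptions. It also reduces the depth to five layers and removes several logarithmic factors.
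\end{abstract}

\section{Introduction}
A neural network \emph{memorizes} a set of points if its parameters can be set to fit every labeling of them. The size needed for this is a basic measure of expressive power. For the threshold activation $\sigma(t)=\mathbf 1_{t\ge0}$, \citet{baum} asked whether depth allows $n$ points to be memorized with about $\sqrt n$ neurons. \citet{vershynin} showed that it does for points on a sphere at mutual distance at least $\delta$, at a cost exponential in $1/\delta^2$. \citet{rajput} made this cost linear in $1/\delta$. Their main result, Theorem~1 of their paper, says that $\delta$-separated datasets can be memorized with
\begin{equation}\label{eq:original}
\cO\left(\frac{\log^2n}{\delta}+\sqrt n\log^2n\right)\text{ neurons}
\quad\text{and}\quad
\cO\left(\frac{(d+\log n)\log n}{\delta}+n\log^2n\right)\text{ weights.}
\end{equation}

Their proof starts with independent random hyperplanes, analyzed separately under each of two separation assumptions. A hyperplane may split a given pair with probability only about $\delta$, so this produces long binary codes. The codes are shortened by a random linear map over $\mathbb F_2$, which is simulated by trees of XOR gates. The short codes are then grouped by an induction on a prefix tree, lifted to a higher dimension, and matched to their labels.

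We prove the following statement, which contains \eqref{eq:original}, by a more direct argument.

\begin{informal}
Five threshold layers, with $\cO(\frac{\log n}{\delta}+\sqrt n)$ neurons and $\widetilde{\cO}(\frac d\delta)+\cO(n)$ weights in total, suffice to memorize $n$ points in $\bR^d$ that are $\delta$-separated.
\end{informal}

The main simplification is to choose the hyperplanes \emph{dependently}. We arrange $\cO(1/\delta)$ of them like the spokes of a wheel and color the sectors between them at random. Two samples now receive different colors with constant probability. Moreover, exactly one neuron changes its value at each sector boundary, so the color is a telescoping sum that a single neuron can read. The second layer therefore already outputs short codes, with no linear code and no XOR gates. Another telescoping sum, taken from \citet{melkman}, looks up a code in a sorted table. It replaces the prefix tree and the lifting. Table~\ref{tab:comparison} compares the resulting bounds.

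\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.6}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|l|l|l|l|}
\hline
\textbf{Reference} & \textbf{\# Neurons} & \textbf{\# Weights} & \textbf{\# Layers} & \textbf{Integer size}\\ \hline
\citet{rajput} & $\cO(\frac{\log^2n}{\delta}+\sqrt n\log^2n)$ & $\cO(\frac{(d+\log n)\log n}{\delta}+n\log^2n)$ & $\cO(\log\frac{\log n}{\delta})$ & $\cO(\log n)$\\ \hline
Theorem~\ref{thm:main} & $\cO(\frac{\log n}{\delta}+\sqrt n)$ & $\cO(\frac{(d+\log n)\log n}{\delta}+n)$ & $5$ & $n^{\cO(1)}$\\ \hline
Theorem~\ref{thm:small} & $\cO(\frac{\log n}{\delta}+\sqrt n\log n)$ & $\cO(\frac{(d+\log n)\log n}{\delta}+n\log n)$ & $7$ & $\cO(\log n)$\\ \hline
\end{tabular}}
\caption{Upper bounds under $\delta$-separation. In all three networks the parameters after the first layer are integers, and the last column bounds their absolute values.}
\label{tab:comparison}
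\end{table}

Section~\ref{sec:related} discusses earlier work and the ideas we borrow. Sections~\ref{sec:prelim} and~\ref{sec:results} give the definitions and the formal statements. Section~\ref{sec:construction} builds the network from three short lemmas, and Section~\ref{sec:conclusion} concludes. The appendix proves the lemmas and a variant with small weights.

\section{Related works}\label{sec:related}

\paragraph*{Memorization with threshold networks.}
\citet{baum} used one hidden layer of $\cO(\lceil n/d\rceil)$ neurons for points in general position. The deep constructions of \citet{vershynin} and \citet{rajput} assume separation instead. We keep the overall plan of \citet{rajput}, which is to give the samples distinct codes of length $\cO(\log n)$ by a union bound and then memorize the codes. Later work gives bounds that depend on the geometry of the two classes \citep{dirksen24} and extends them to invariant convolutional networks \citep{dirksen26}. We are not aware of a proof of \eqref{eq:original} other than the original one.

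\paragraph*{Threshold circuits on binary inputs.}
The use of telescoping sums in threshold circuits goes back to \citet{minnick} and \citet{siu}. \citet[Theorem~12]{melkman} use them to locate each of $n$ binary vectors in a sorted $\sqrt n\times\sqrt n$ table. Our Lemma~\ref{lem:lookup} is their construction, changed slightly to test membership, and we claim no novelty for it. It does not give \eqref{eq:original} on its own: attached directly to a layer of $\log(n)/\delta$ hyperplanes, it takes about $\sqrt n\log(n)/\delta$ weights. Constructions with two layers of width about $\sqrt n$ are also known for sigmoid \citep{huang} and ReLU \citep{yun} activations.

\paragraph*{Geometric hashing.}
Projecting onto a random plane and recording the sector is a known locality-sensitive hash, whose collision probability was computed exactly by \citet{laarhoven}. We need only a crude estimate, which we prove directly. Reducing a hash value to a random bit appears in \citet{charikar}. \citet{boufounos} showed that a non-monotone one-bit quantizer of a random projection distinguishes nearby points much better than its sign does. Our contribution is to observe that a randomly colored sector hash costs just one neuron beyond its hyperplanes, and that this makes the compression subnetwork of \citet{rajput} unnecessary.

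\section{Preliminaries}\label{sec:prelim}
A \emph{layer} is a map $\vz\mapsto\sigma(\bm W\vz+\bm b)$, with $\sigma$ applied to each coordinate. Its output coordinates are its \emph{neurons}, and their number is its \emph{width}. A \emph{threshold network} is a composition of layers, the last of which has width one. There are no skip connections. When counting weights we include every entry of every $\bm W$ and $\bm b$, even those equal to zero.

\begin{definition}
An architecture, that is, a list of widths, \emph{memorizes} $\vx_1,\dots,\vx_n\in\bR^d$ if for all $y_1,\dots,y_n\in\{0,1\}$ some threshold network $f$ with these widths has $f(\vx_i)=y_i$ for every $i$.
\end{definition}

We use the same notion of separation as \citet{rajput}.

\begin{definition}
The points $\vx_1,\dots,\vx_n$ are \emph{$\delta$-separated} if at least one of the following assumptions holds.
\end{definition}

\begin{assumption}[Angles]\label{as:angle}
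The points are nonzero, and any two of them make an angle of at least $\delta$.
\end{assumption}

\begin{assumption}[Distances]\label{as:distance}
The points lie in the Euclidean unit ball, and any two of them are at distance at least $\delta$.
\end{assumption}

\noindent\textbf{Notation:} We assume $n\ge2$, so that $0<\delta\le\pi$. Throughout,
\[
q=\lceil 2\pi/\delta\rceil,\qquad \theta=\pi/q,\qquad m=\lceil32\ln n\rceil,\qquad k=\lceil\sqrt n\,\rceil .
\]
Thus $q=\cO(1/\delta)$ and $\theta\le\delta/2\le\pi/2$. The constants in $\cO(\cdot)$ are absolute, and $\widetilde{\cO}(\cdot)$ also hides logarithmic factors.

\section{Main results}\label{sec:results}

\begin{theorem}\label{thm:main}
The architecture with widths
\[
qm,\quad m,\quad m+k-1,\quad 2k,\quad 1
\]
memorizes every $\delta$-separated set of $n$ points in $\bR^d$. It has $\cO\big(\frac{\log n}{\delta}+\sqrt n\big)$ neurons and $\cO\big(\frac{(d+\log n)\log n}{\delta}+n\big)$ weights.
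\end{theorem}

Both counts are within \eqref{eq:original}, so Theorem~\ref{thm:main} implies the main theorem of \citet{rajput}. They also remark that their parameters after the first layer are integers of size $\cO(\log n)$, whereas ours are integers with $\cO(\log n)$ binary digits. Making the comparisons in our network one digit at a time recovers that property too.

\begin{theorem}\label{thm:small}
There is a seven-layer architecture with $\cO\big(\frac{\log n}{\delta}+\sqrt n\log n\big)$ neurons and $\cO\big(\frac{(d+\log n)\log n}{\delta}+n\log n\big)$ weights that memorizes every $\delta$-separated set of $n$ points in $\bR^d$. After the first layer, all matrix entries can be taken in $\{-1,0,1\}$, and all biases can be taken to be integers of absolute value $\cO(\log n)$.
\end{theorem}

In both theorems each first-layer weight vector is sampled from the standard Gaussian distribution. Unlike in the original construction, these vectors are not independent.

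\section{Memorization with five layers}\label{sec:construction}
We now prove Theorem~\ref{thm:main}. The three lemmas stated along the way are proved in Appendix~\ref{app:lemmas}.

We may assume that any two samples make an angle of at least $\theta$. Under Assumption~\ref{as:angle} this already holds. Under Assumption~\ref{as:distance}, replace each $\vx_i$ by $(\vx_i,1)$, and absorb the new coordinate into the first-layer biases. The triangle with apex at the origin and base from $(\vx_i,1)$ to $(\vx_j,1)$ has base at least $\delta$ and height at least $1$, and its other sides have length at most $\sqrt2$. Computing its area in two ways shows that the apex angle $\alpha$ satisfies $\alpha\ge\sin\alpha\ge\delta/2\ge\theta$.

\paragraph*{Step 1: Giving the samples distinct short codes.}
Cut the plane into $2q$ open sectors $S_0,\dots,S_{2q-1}$, where $S_j$ consists of the nonzero vectors with polar angle in $(j\theta,(j+1)\theta)$. Give $S_j$ the color $c_j$, where $c_0,\dots,c_{q-1}$ are independent fair bits and $c_{j+q}=1-c_j$. Independently, draw a matrix $\mG$ with two rows and i.i.d.\ standard Gaussian entries. Define
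\[
h(\vx)=c_j\qquad\text{when }\mG\vx\in S_j .
\]
Almost surely, $h$ is defined at every sample.

\begin{lemma}\label{lem:compute}
Wherever it is defined, $h$ is computed by a threshold network with widths $q,1$. The parameters of the output neuron lie in $\{-1,0,1\}$.
\end{lemma}

\begin{lemma}\label{lem:separate}
If $\vx$ and $\vx'$ make an angle of at least $\theta$, then $\Pr(h(\vx)\ne h(\vx'))\ge1/16$.
\end{lemma}

Take $m$ independent copies of $h$, and call $\vz(\vx)=(h_1(\vx),\dots,h_m(\vx))$ the code of $\vx$. By Lemma~\ref{lem:separate}, the probability that some two samples share a code is at most
\[
\binom n2\left(1-\frac1{16}\right)^m\le\frac{n^2}{2}e^{-m/16}\le\frac12 .
\]
Fix an outcome in which the $n$ codes are defined and distinct. By Lemma~\ref{lem:compute}, two layers of widths $qm$ and $m$ compute them.

\paragraph*{Step 2: Looking up the code.}
It remains to recognize the set $P=\{\vz(\vx_i):y_i=1\}$. We sort $P$ into a $k\times k$ table. One layer finds the row in which the input belongs, the next compares the input with the entries of that row, and the output neuron reports a match.

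\begin{lemma}\label{lem:lookup}
If $P\subseteq\{0,1\}^m$ and $|P|\le k^2$, then the indicator of $P$ is computed by a threshold network with widths $m+k-1,\,2k,\,1$. Its parameters are integers of absolute value at most $\max(2^m,k+1)$.
\end{lemma}

Since the codes are distinct, $\vz(\vx_i)\in P$ exactly when $y_i=1$. The five layers therefore output $y_i$ on $\vx_i$. They contain
\[
qm+2m+3k\ \text{ neurons}\qquad\text{and}\qquad \cO\big(qm(d+m)+(m+k)^2\big)\ \text{ weights.}
\]
As $q=\cO(1/\delta)$, $m=\cO(\log n)$ and $m+k=\cO(\sqrt n)$, this proves Theorem~\ref{thm:main}.\qed

\section{Conclusion}\label{sec:conclusion}
The memorization bound of \citet{rajput} follows from one estimate on Gaussian vectors in the plane, one union bound and two telescoping sums. The same argument shows that constant depth is enough, and that the terms $\sqrt n$ and $n$ need no logarithmic factors. We have not determined whether the remaining factor $\log n$ in the width of the first layer is necessary.

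\appendix

\section{Proofs of the lemmas for Theorem~\ref{thm:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:compute}}
\begin{proof}
For $1\le l\le q$, the sectors $S_l,\dots,S_{l+q-1}$ fill a half-plane, up to their boundaries. Let $\va_l$ be its inward unit normal, and let the $l$-th neuron be $H_l(\vx)=\sigma(\va_l^\top\mG\vx)$. We claim that
\[
h(\vx)=c_0+\sum_{l=1}^q(c_l-c_{l-1})H_l(\vx).
\]
Let $0\le j<q$. If $\mG\vx\in S_j$, then $H_l(\vx)=1$ exactly for $l\le j$, and the right side telescopes to $c_j$. If $\mG\vx\in S_{j+q}$, then $H_l(\vx)=1$ exactly for $l>j$, and the right side is $c_0+c_q-c_j=1-c_j=c_{j+q}$. This proves the claim. The output neuron is $\sigma(h(\vx)-1)=h(\vx)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:separate}}
\begin{proof}
Let $\alpha\ge\theta$ be the angle between $\vx$ and $\vx'$, and let $\beta$ be the angle between $\mG\vx$ and $\mG\vx'$. If $\beta\ge\theta$, the two images lie in different sectors. The colors of different sectors are either independent or complementary, so they differ with probability at least $1/2$. It therefore suffices to show that $\Pr(\beta\ge\theta)\ge1/8$.

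This is clear if $\alpha=\pi$. Otherwise, rescale $\vx$ and $\vx'$ to unit length and write $\vx'=\vx\cos\alpha+\ve\sin\alpha$, where $\ve$ is a unit vector orthogonal to $\vx$. Then $\mG\vx$ and $\mG\ve$ are independent standard Gaussian vectors in the plane. Rotate the plane so that $\mG\vx=(R,0)$ with $R>0$. In these coordinates $\mG\ve=(\xi,\eta)$ is still standard Gaussian and is independent of $R$. Since $\mG\vx'=(R\cos\alpha+\xi\sin\alpha,\ \eta\sin\alpha)$, almost surely
\[
\cot\beta=\frac{R\cot\alpha+\xi}{|\eta|}\le\frac{R\cot\theta+\xi}{|\eta|}.
\]
Recall that $\cot\theta\ge0$. So if $\xi\le0$ and $R\le|\eta|$, then $\cot\beta\le\cot\theta$, that is, $\beta\ge\theta$. As $\Pr(R\le t)=1-e^{-t^2/2}$ for $t\ge0$, these two conditions hold with probability
\[
\frac12\left(1-\mathbb E\,e^{-\eta^2/2}\right)=\frac12\left(1-\frac1{\sqrt2}\right)>\frac18 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lookup}}
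\begin{proof}
The construction follows \citet{melkman}. If $P$ is empty, make the output constantly $0$. Otherwise identify each $\vz\in\{0,1\}^m$ with the integer $v=\sum_{r=1}^m2^{m-r}z_r$. Write the elements of $P$ in increasing order, row by row, into a $k\times k$ table $(t_{i,j})$, repeating the largest element until the table is full.

Given $v$, let $\rho$ be the last row with $t_{\rho,1}\le v$, or let $\rho=1$ if there is none. Then $v\in P$ if and only if $v$ appears in row $\rho$. Indeed, all entries of later rows exceed $v$, and if $v$ appears in an earlier row then $v\le t_{\rho,1}\le v$.

The first layer copies the input bits as $z_r=\sigma(z_r-1)$ and computes $u_i=\sigma(v-t_{i,1})$ for $2\le i\le k$. Since $u_i=1$ exactly for $i\le\rho$,
\begin{equation}\label{eq:row}
t_{\rho,j}=t_{1,j}+\sum_{i=2}^k(t_{i,j}-t_{i-1,j})\,u_i\qquad(1\le j\le k).
\end{equation}
Thus $v$ and all the $t_{\rho,j}$ are affine functions of the outputs of the first layer. The second layer consists of the $k$ pairs of neurons
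\[
\sigma(v-t_{\rho,j}),\qquad\sigma(t_{\rho,j}-v).
\]
The $j$-th pair sums to $2$ if $v=t_{\rho,j}$, and to $1$ otherwise. The output neuron tests whether the total is at least $k+1$, which happens exactly when $v\in P$. The bound on the parameters follows from $0\le t_{i,j}<2^m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:small}}
\begin{proof}
Keep the two layers of Step~1. We may again assume that $P$ is nonempty, and we use the table and notation from the proof of Lemma~\ref{lem:lookup}.

\paragraph*{Finding the row.}
Let $a$ be an integer with binary digits $a_1\dots a_m$. Then $v\ge a$ if and only if $\vz$ equals $a_1\dots a_m$ or begins with $a_1\dots a_{r-1}1$ for some $r$ with $a_r=0$. This is an OR of at most $m+1$ prefix tests. As in \citet{rajput}, a prefix $p_1\dots p_s$ is tested by the single neuron
\[
\sigma\Big(\sum_{r\le s}(2p_r-1)z_r-\sum_{r\le s}p_r\Big).
\]
The third layer makes these tests for $a=t_{2,1},\dots,t_{k,1}$, with unused neurons set to $0$. The fourth layer takes the ORs to obtain $u_2,\dots,u_k$. Both layers also copy $\vz$.

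\paragraph*{Comparing with the row.}
Let $T_{j,r}$ be the $r$-th binary digit of $t_{\rho,j}$. Applying \eqref{eq:row} to the $r$-th digits of the table entries expresses $T_{j,r}$ as an affine function of $u_2,\dots,u_k$ with coefficients in $\{-1,0,1\}$. The fifth layer computes $\sigma(z_r-T_{j,r})$ and $\sigma(T_{j,r}-z_r)$ for all $j$ and $r$. For each $j$, the sixth layer takes the AND of the corresponding $2m$ neurons, which is $1$ exactly when $v=t_{\rho,j}$. The output neuron takes the OR over $j$.

\medskip
An OR or an AND of $s$ bits is a neuron with unit weights and bias $-1$ or $-s$, respectively. Hence, after the first layer, all matrix entries lie in $\{-1,0,1\}$ and all biases are integers of absolute value at most $2m$. The widths are
\[
qm,\quad m,\quad m+(k-1)(m+1),\quad m+k-1,\quad 2km,\quad k,\quad 1.
\]
The last five layers have $\cO(km)=\cO(\sqrt n\log n)$ neurons and $\cO(km(k+m))=\cO(n\log n)$ weights. Adding the first two layers gives the stated bounds.
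\end{proof}

\end{document}
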